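# Finite-Valued Slope Estimates in Stochastic Designs: Consistency Below the Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that responses follow the linear model

$$y_n=\alpha+\beta'x_n+\varepsilon_n\qquad(n=1,2,\ldots),\tag{1.1}$$

with unknown $\alpha\in\mathbb R$ and $\beta\in\mathbb R^q$, and with i.i.d. errors of mean 0 and variance $0<\sigma^2<\infty$. The design is *sequential*: for some increasing $\sigma$-fields $\mathfrak B_n$, the level $x_n$ is $\mathfrak B_{n-1}$-measurable, while $\varepsilon_n$ is $\mathfrak B_n$-measurable and independent of $\mathfrak B_{n-1}$. Bars denote arithmetic means, $\wedge$ denotes minimum, and

$$S_n=\sum_1^n(x_i-\bar x_n)(x_i-\bar x_n)'.\tag{1.2}$$

The trace of $S_n$ is at most the cost $\sum_1^n|x_i-\theta|^2$ of the design, whatever the target level $\theta$. A design that is good for control therefore has a small $S_n$. How much can such a design reveal about the slope?

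For $q=1$, Lai and Robbins ([10], Theorem 6) proved that least squares is strongly consistent if $S_n/\log n\to\infty$. They also gave an example, suggested by Dvoretzky, in which $S_n$ has order $\log n$ and least squares converges to a wrong value. Lai and Wei [11] obtained the corresponding theorem for multiple regression. In the model (1.1) their condition requires $\lambda_{\min}(S_n)/\log n\to\infty$, and it remains the standing assumption in recent work such as [8]. Lower bounds on the error of estimation in sequential designs are given in [8] and [12].

Efficient stochastic approximation has cost of order $\log n$, so it lies just outside these theorems. Consistency at that rate has been obtained for particular recursions in [10] and [13]. Sternby [15] needs no rate of growth for normal errors, but must exclude a null set of parameters.

We show that below the logarithmic rate there is a whole range in which the data determine the slope, at every parameter value, up to finitely many alternatives. We find both the exponent at which this range ends and the exact number of alternatives.

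An *$L$-valued estimate* is a sequence of sets $\Lambda_n\subset\mathbb R^q$, each consisting of at most $L$ points that are measurable functions of $x_1,y_1,\ldots,x_n,y_n$. It is *consistent* if $\operatorname{dist}(\beta,\Lambda_n)\to0$. Such lists are familiar in estimation from contaminated samples [3]; here the ambiguity is caused by feedback alone.

A *design rule* specifies for each $n$ the conditional law of $x_n$ given $x_1,y_1,\ldots,x_{n-1},y_{n-1}$, this law being the same for all $(\alpha,\beta)$. Any procedure that an experimenter can carry out, randomized or not, is of this kind.

**Theorem 1.** *Let the errors be normal with known variance, and let a design rule be given. There is a $2^q$-valued estimate, depending on the rule, such that for every $(\alpha,\beta)$ we have $\operatorname{dist}(\beta,\Lambda_n)\to0$ a.s. on the event*

$$\limsup_{n\to\infty}\frac{\log\lambda_{\min}(S_n)}{\log\log n}>\frac12,\qquad \limsup_{n\to\infty}\frac{\log\lambda_{\max}(S_n)}{\log\log n}<\infty.\tag{1.3}$$

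The second condition in (1.3) holds whenever the cost is bounded by a power of $\log n$. The next theorem shows that neither the number $2^q$ nor the exponent $\frac12$ can be lowered.

**Theorem 2.** *Let the errors be standard normal and let $0<a\le1$. There is a nonrandomized design rule under which, for every $(\alpha,\beta)$, all eigenvalues of $S_n$ a.s. have the exact order $(\log n/\log\log n)^a$, and for which the following hold.*

(i) *No estimate with fewer than $2^q$ values is consistent in probability at every $(\alpha,\beta)$.*

(ii) *If $a<\frac12$, then for no finite $L$ is an $L$-valued estimate consistent in probability at every $(\alpha,\beta)$.*

An example in Sect. 4 accounts for two further features of Theorem 1. Already for $q=2$ the estimate must depend on the rule, and already for $q=3$ the condition on $\lambda_{\max}$ cannot be omitted.

Theorem 1 is an existence theorem and gives no algorithm. For $q=1$, the setting of [10], there is an explicit estimate that uses neither the rule nor the error distribution. Put $e_1=0$, and for $t\ge2$ put $d_t=x_t-\bar x_{t-1}$ and $e_t=y_t-\bar y_{t-1}$. Define the quadratic polynomial

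$$Q_n(b)=\sum_{t=2}^n\frac{S_t}{\log t}\,\frac{t-1}{t}\,(e_t-bd_t)(\bar e_{t-1}-bd_t).\tag{1.4}$$

**Theorem 3.** *Let $q=1$.*

(i) *Let $\Lambda_n$ consist of the real parts of the two roots of $Q_n$, with $\Lambda_n=\{0\}$ if $S_n=0$. For every sequential design and all i.i.d. errors of mean 0 and finite variance, $\operatorname{dist}(\beta,\Lambda_n)\to0$ a.s. on the event*

$$\sum_{n=2}^\infty\frac{S_n^2}{n(\log n)^2}=\infty.\tag{1.5}$$

(ii) *Let $a_n>0$ be nondecreasing with $\sum a_n^2/\{n(\log n)^2\}<\infty$, and let the errors be standard normal. No single finite-valued estimate is consistent in probability for all $(\alpha,\beta)$ and all sequential designs such that a.s. $S_n\ge a_n$ for all large $n$.*

The reason for the finiteness is as follows. If several slopes predict the future equally well, then the posterior mean of the intercept is nearly an affine function of the slope. So is its posterior variance $u$. Under a design rule $u$ decreases in mean at the rate $u^2$, so $u^2$ is nearly affine too. The competing slopes thus satisfy quadratic equations, and $2^q$ is the Bézout number of these equations.

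Section 2 makes this precise over one stage of the experiment, and Sect. 3 combines the stages to prove Theorem 1. Theorems 2 and 3 are proved in Sects. 4 and 5.

## 2. The Dispersion of a Design That Cannot Separate $2^q+1$ Slopes

In Sects. 2–4 we take $\sigma=1$, as we may by rescaling. Put $N=2^q+1$. For complex vectors a prime denotes the transpose and an asterisk the conjugate transpose.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This function is jointly convex and does not exceed the Kullback–Leibler information. Moreover

$$\int|dP-dQ|\le2H(P,Q),\qquad E_Pf\le2E_Qf+2H^2(P,Q)\quad(0\le f\le1).\tag{2.1}$$

We say that $\beta_1,\ldots,\beta_N\in\mathbb R^q$ have *height at most $r$* if $|\beta_j|\le r$ for all $j$ and there exist $c_j\in\mathbb C$ and a unit vector $v\in\mathbb C^q$ with

$$\sum|c_j|\le r,\qquad\sum c_j=0,\qquad\sum c_j\beta_j=0,\qquad\sum c_j\beta_j\beta_j'=vv'.\tag{2.2}$$

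**Theorem 4.** *Given $r\ge1$ and an integer $m\ge2$, there is a constant $C=C(q,r,m)$ with the following property. Let $\beta_1,\ldots,\beta_N$ have height at most $r$, with $v$ as in* (2.2). *Let $t\ge1$ be an integer, $R\ge1$ and $0<h\le1/m$. For a given design rule let $P_j$ be the law of $(x_i,y_i)_{i\le5t}$ when*

$$y_i=t^{-1/2}\gamma+\beta_j'x_i+\varepsilon_i,$$

*where the errors are standard normal and $\gamma$ is drawn beforehand from a distribution $\nu_j$ on $[-R,R]$. Put $\Delta=\max_jH(P_j,P_1)$. Then*

$$E_1[1\wedge v^*S_{3t}v]\le CR^C\{h^{-2}(\Delta+t^{-1/2})+h^{m-1}\}.\tag{2.3}$$

Three lemmas are needed for the proof.

**Lemma 1.** (i) *Any $N$ distinct points of $\mathbb R^q$ have finite height.*

(ii) *Let $\beta_1,\ldots,\beta_N$ have height at most $r$, and put $g_j=c_jv^*\beta_j$. Then $\sum g_j=0$ and $\sum g_j\beta_j=v$. For $u\in\mathbb R^N$ let $\rho(u)$ be the distance from $u$ to the space of vectors $(a+b'\beta_j)_{j\le N}$, with $a\in\mathbb R$ and $b\in\mathbb R^q$. Then*

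$$\Big|\sum g_ju_j\Big|^2\le\Big|\sum c_ju_j^2\Big|+C(q,r)\,|u|\,\rho(u).\tag{2.4}$$

*Proof.* (i) Let $I$ be the space of complex polynomials $p$ of degree at most 2 that vanish at the $N$ points, and let $p_2$ denote the homogeneous quadratic part of $p$.

Suppose that the forms $p_2$, $p\in I$, have no common zero in projective $(q-1)$-space. Choose $q$ of them in succession, each not vanishing identically on any irreducible component of the zero set of its predecessors. These $q$ forms have no common projective zero. The corresponding $q$ polynomials then have no common zero at infinity, so by Bézout's theorem they have at most $2^q<N$ common zeros. This is a contradiction.

Hence there is a unit vector $v$ with $p_2(v)=0$ for all $p\in I$. The functional $p\mapsto p_2(v)$ on polynomials of degree at most 2 vanishes on $I$, so it has the form $\sum c_jp(\beta_j)$. Applying it to monomials gives the identities in (2.2).

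(ii) The identities for $g_j$ follow from (2.2). If $u_j=a+b'\beta_j$, then both $(\sum g_ju_j)^2$ and $\sum c_ju_j^2$ equal $(b'v)^2$. For general $u$, compare with its orthogonal projection on the space of such vectors. ∎

**Lemma 2.** *Let $P$ and $\tilde P$ be laws of $(x_i,y_i)_{i\le n}$ with the same design rule. Suppose that under each of them $y_i$, given the past and $x_i$, has a positive density and variance at most 2. Let the conditional means be $\mu_i$ and $\tilde\mu_i$. Then, with an absolute constant $C$,*

$$E_P\Big[1\wedge\sum(\mu_i-\tilde\mu_i)^2\Big]\le CH^2(P,\tilde P).$$

*Proof.* Let $p_i,\tilde p_i$ be the conditional densities and $p,\tilde p$ their products. Put $\kappa_i=\int(p_i\tilde p_i)^{1/2}dy_i$ and $\kappa=\prod\kappa_i$. Since $(p\tilde p)^{1/2}/\kappa$ is a probability density,

$$\int(1-\kappa)(p\tilde p)^{1/2}\le\int(\kappa^{-1}-1)(p\tilde p)^{1/2}=\tfrac12H^2(P,\tilde P).$$

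As $p\le2(p\tilde p)^{1/2}+(\sqrt p-\sqrt{\tilde p})^2$, we obtain $E_P(1-\kappa)\le2H^2(P,\tilde P)$.

Put $z_i=\mu_i-\tilde\mu_i=\int\{y-\frac12(\mu_i+\tilde\mu_i)\}(p_i-\tilde p_i)\,dy$. The Schwarz inequality gives $z_i^2\le2(1-\kappa_i)(8+z_i^2)$. Thus $\kappa\le\exp\{-\sum(1\wedge z_i^2)/18\}$, and the lemma follows. ∎

The next lemma is known (cf. [6]); we include its short proof.

**Lemma 3.** *Let $\gamma$ have a distribution $\nu$ on $[-R,R]$, $R\ge1$. Let $V_\nu(s)$ be the expected conditional variance of $\gamma$ given $s\gamma+W_s$, where $W$ is an independent Brownian motion. Then $V_\nu$ is smooth on $[0,\infty)$, its $k$-th derivative is bounded by $C_kR^{C_k}$, and $V_\nu'(0)=-(\operatorname{Var}\gamma)^2$.*

*Proof.* The conditional moments $m_k(s)$ of $\gamma$ satisfy $dm_k=(m_{k+1}-m_km_1)\,d\hat W$, where $\hat W$ is the innovation Brownian motion. By Itô's formula, the expectation of a polynomial in the $m_k$ has as its derivative the expectation of another such polynomial, which does not depend on $\nu$. The drift of $m_2-m_1^2$ is $-(m_2-m_1^2)^2$. ∎

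*Proof of Theorem 4.* We may assume that $t\ge R^2$ and $ht\ge2$, since otherwise (2.3) is trivial. Put $\omega=\Delta+t^{-1/2}$, and write $X\lesssim Y$ for $X\le CR^CY$.

Let $\mathfrak F_i$ be generated by the first $i$ observations together with the next level. Under $P_j$ let $a_{ji}$ and $u_{ji}$ be the conditional mean and variance of $\gamma$ given $\mathfrak F_i$. The rule cancels from Bayes' formula, so these depend on the data only through the residuals $y_l-\beta_j'x_l$, $l\le i$. Put

$$\mu_{ji}=t^{-1/2}a_{j,i-1}+\beta_j'x_i,\qquad w_{ji}=y_i-\mu_{ji},\qquad D^2=\sum_{j}\sum_{i\le5t}(\mu_{ji}-\mu_{1i})^2.$$

By Lemma 2, $E_1[1\wedge D^2]\le C\Delta^2$.

We first represent all the $a_{ji}$ by martingales with a common innovation. The $i$-th observation tilts the conditional law of $\xi=\gamma-a_{j,i-1}$ by $e^\psi$, where $\psi=t^{-1/2}\xi w_{ji}-\xi^2/(2t)$. The mean of $\xi$ under the tilt $e^{s\psi}$ has derivative $\operatorname{Cov}(\xi,\psi)$ at $s=0$, and its second derivative is $O(R\sup\psi^2)$. Hence

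$$a_{ji}-a_{j,i-1}=t^{-1/2}u_{j,i-1}w_{ji}+O\big(R^3(1+w_{ji}^2)/t\big).$$

The remainders are martingale differences under $P_j$. By Doob's inequality, the maximum of their partial sums has second moment $O(R^6/t)$ under $P_j$. Replacing $w_{ji}$ by $w_{1i}$ changes each partial sum of the main terms by $O(R^2D)$. Define

$$M_{ji}=a_{j0}+t^{-1/2}\sum_{l\le i}u_{j,l-1}w_{1l},\qquad G=D+\max_{j,i}|a_{ji}-M_{ji}|.$$

The $M_{ji}$ are $P_1$-martingales in $i$, and (2.1) gives

$$E_1[1\wedge G^2]\lesssim\omega^2.\tag{2.5}$$

If $b_1,\ldots,b_N$ are bounded complex numbers with $\sum b_j=0$, then $\sum b_j\mu_{ji}=\sum b_j(\mu_{ji}-\mu_{1i})$. Therefore

$$\sum_{i\le5t}\Big|\Big(\sum_jb_j\beta_j\Big)'x_i+t^{-1/2}\sum_jb_jM_{j,i-1}\Big|^2\le CG^2.\tag{2.6}$$

Next we show that the variances are nearly affine in the slope. Let $b\in\mathbb R^N$ be a unit vector with $\sum b_j=0$ and $\sum b_j\beta_j=0$, and put

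$$X=t^{-1}\sum_{0\le i<5t}\Big(\sum_jb_jM_{ji}\Big)^2.$$

Then $X\le CG^2$ by (2.6), and $E_1X^{m+1}\lesssim1$ by Burkholder's inequality. Since $X\le h^{-2}(1\wedge X)+h^{2m}X^{m+1}$, we get $E_1X\lesssim h^{-2}\omega^2+h^{2m}$.

On the other hand, the conditional variance of $w_{1l}$ under $P_1$ lies between 1 and 2. The terms with $i\ge4t$ therefore give $E_1X\ge t^{-1}\sum_{l<4t}E_1(\sum_jb_ju_{jl})^2$. Sum over an orthonormal basis of such vectors $b$ and use the Schwarz inequality. With $u_l=(u_{jl})_{j\le N}$ this yields

$$t^{-1}\sum_{l<4t}E_1\rho(u_l)\lesssim h^{-1}\omega+h^m.\tag{2.7}$$

We now pass to the squares of the variances. Under $P_j$ the future residuals are $t^{-1/2}\gamma$ plus independent normal errors, whatever levels are used. Thus $E_j[u_{j,i+l}\mid\mathfrak F_i]=V_\nu(l/t)$, where $\nu$ is the conditional law of $\gamma$ given $\mathfrak F_i$.

Choose numbers $\theta_0,\ldots,\theta_m$ such that $\sum\theta_kp(k)=p'(0)$ for all polynomials $p$ of degree at most $m$, and let $\tau=\lfloor ht\rfloor$. Lemma 3 and Taylor's formula give, for $i<3t$,

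$$u_{ji}^2=-\frac t\tau\sum_{k=0}^m\theta_kE_j[u_{j,i+k\tau}\mid\mathfrak F_i]+O(R^Ch^m).\tag{2.8}$$

For bounded $Y$ we have

$$E_1\big|E_j[Y\mid\mathfrak F_i]-E_1[Y\mid\mathfrak F_i]\big|\le4\Delta\sup|Y|.$$

Indeed, if $s$ is the sign of the difference, the left side is the $P_1$-mean of $s(E_j[Y\mid\mathfrak F_i]-Y)$, whose $P_j$-mean is 0.

Use this to replace $E_j$ by $E_1$ in (2.8), multiply by $c_j$, and sum over $j$. Since $|\sum c_ju_{jl}|\le r\rho(u_l)$, it follows from (2.7) that

$$t^{-1}\sum_{i<3t}E_1\Big|\sum_jc_ju_{ji}^2\Big|\lesssim h^{-2}\omega+h^{m-1}.$$

Together with (2.4) and (2.7) this gives

$$t^{-1}\sum_{i<3t}E_1\Big|\sum_jg_ju_{ji}\Big|^2\lesssim h^{-2}\omega+h^{m-1}.\tag{2.9}$$

Finally, take $b_j=g_j$ in (2.6). Then

$$v^*S_{3t}v=\min_{z\in\mathbb C}\sum_{i\le3t}|v'x_i-z|^2\le CG^2+\frac2t\sum_{i<3t}\Big|\sum_jg_j(M_{ji}-M_{j0})\Big|^2.$$

The mean of the last term is at most a constant times the left side of (2.9). In view of (2.5), this proves (2.3). ∎

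## 3. Combination of the Stages and Proof of Theorem 1

For positive integers $r$ and $T$ put $n=2^T$, $\Theta_r=\{|\alpha|\le r,\ |\beta|\le r\}$, and

$$A(r,T)=\big[\lambda_{\min}(S_n)\ge T^{1/2+1/r},\ \operatorname{tr}S_n\le T^r\big].$$

**Lemma 4.** *Let $\delta=1/(4r)$, and let $T$ be sufficiently large in terms of $q$ and $r$. For standard normal errors and any design rule there is a compact set $\Gamma(r,T)\subset\mathbb R^q$ with the following properties. It is a measurable function of the first $n$ observations with finitely many possible values. It never contains an $N$-tuple of height at most $r$. Finally,*

$$P_{\alpha,\beta}\big(A(r,T)\cap[\beta\notin\Gamma(r,T)]\big)\le T^{-\delta}\quad\text{for all }(\alpha,\beta)\in\Theta_r.\tag{3.1}$$

*Proof.* Constants in this proof depend only on $q$ and $r$. Partition the ball $|\beta|\le r$ into $O(T^{q(r+1)})$ cells of diameter at most $T^{-r-1}$. Call a union of closures of cells *admissible* if it contains no $N$-tuple of height at most $r$. The empty set is admissible. We must choose an admissible set, the risk being the left side of (3.1).

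It suffices to achieve average risk at most $T^{-\delta}/3$ for every finitely supported prior on $\Theta_r$. To see this, note that the law of the first $n$ observations is continuous in $(\alpha,\beta)$ in total variation, by Scheffé's theorem. So $\Theta_r$ has a finite net of mesh $T^{-\delta}/3$ in that distance. The minimax theorem for a finite parameter set gives a randomized procedure with risk at most $2T^{-\delta}/3$ on the net. For finitely many atomless finite measures and finitely many actions, any randomized procedure can be replaced by a nonrandomized one under which each action has the same measures [4]. Applying this to the laws restricted to $A(r,T)$ yields (3.1).

Fix such a prior; probabilities now refer to the joint law of the parameters and the data. Alter the rule by replacing $x_i$ with $\bar x_{i-1}$ whenever $x_i$ would make $\operatorname{tr}S_i>T^r$. This cannot decrease the risk of any procedure, because sample paths in $A(r,T)$ are unchanged up to time $n$. We may therefore assume that $\operatorname{tr}S_i\le T^r$ always. Since $t|\bar x_t-\bar x_{6t}|^2\le\operatorname{tr}S_{6t}$, we then have

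$$\sum_{i\le6t}|x_i-\bar x_t|^2\le7T^r\quad\text{for all }t.\tag{3.2}$$

For $-1\le k\le T-2$ let $W_k$ be the set of integers in $(2^k,2^{k+2}]$. Let $\bar x^{(k)}$ and $S^{(k)}$ be the mean and the matrix (1.2) formed from the levels with indices in $W_k$. We claim that

$$w'S_nw\le C\sum_kw'S^{(k)}w\qquad(w\in\mathbb R^q).\tag{3.3}$$

Let $z_k$ be the mean of $w'x_i$ over $2^{k-1}<i\le2^k$, for $0\le k\le T$. The right side of (3.3) bounds both the sum of squares within these blocks and $\sum2^k(z_k-z_{k+1})^2$. Young's convolution inequality gives $\sum2^k(z_k-z_T)^2\le C\sum2^k(z_k-z_{k+1})^2$, which proves the claim.

Put $R=\log T$, and let $J$ be the cell containing $\beta$. For $k\ge0$ and $t=2^k$ let $\mathfrak G_k$ be generated by the first $t$ observations. Let $P_{(k)}$ be the conditional law of the observations with indices in $(t,6t]$ given $\mathfrak G_k$, and let $P_{(k)}^J$ be their conditional law given $\mathfrak G_k$ and $J$. Define

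$$\gamma_k=t^{1/2}(\alpha+\beta'\bar x_t-\bar y_t)=-t^{1/2}\bar\varepsilon_t,$$

$$\Delta_k(J)^2=H^2(P_{(k)}^J,P_{(k)})+P[\,|\gamma_k|>R\mid\mathfrak G_k,J].$$

For each cell of positive prior mass, $\Delta_k$ is a function of the data.

The mean of $H^2(P_{(k)}^J,P_{(k)})$ is at most the conditional mutual information, given $\mathfrak G_k$, between $J$ and the observations in $(t,6t]$. Each index lies in at most three of these intervals. By the chain rule, the sum of these informations is at most three times the entropy of $J$. Since $\gamma_k$ is standard normal,

$$E\sum_{k=0}^{T-2}\Delta_k(J)^2\le C\log T.\tag{3.4}$$

*Accept* a cell $J$ of positive prior mass if

$$\sum_k\Delta_k(J)^2\le T^{2\delta}\tag{3.5}$$

and if some slope $b\in J$ of positive prior mass satisfies

$$\Big|\sum_{i\in W_k}w'(x_i-\bar x^{(k)})(y_i-b'x_i)\Big|^2\le R^2(w'S^{(k)}w+|w|^2)\quad\text{for all }k\ge-1,\ w\in\mathbb R^q.\tag{3.6}$$

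By (3.4), the true cell violates (3.5) with probability $O(T^{-2\delta}\log T)$.

For (3.6) we use Theorem 1 of [1]. It states that for predictable vectors $\phi_i$ and $V=\lambda I+\sum\phi_i\phi_i'$, with probability at least $1-e^{-s}$,

$$\Big|z'\sum\phi_i\varepsilon_i\Big|^2\le z'Vz\,\{\log\det(V/\lambda)+2s\}\quad\text{for all }z.$$

Take $\phi_i=(t^{-1/2},x_i-\bar x_t)$ for $i\in W_k$, where $t=\max(1,2^k)$, and take

$$z=\big(-t^{1/2}w'(\bar x^{(k)}-\bar x_t),\,w\big),\qquad\lambda=(8T^r)^{-1},\qquad s=R^2/4.$$

By (3.2), $\lambda|z|^2\le|w|^2$ and $\log\det(V/\lambda)=O(\log T)$. Hence the true slope violates (3.6) with probability $o(T^{-1})$.

For real unit vectors $w$ put $Z_k(w)=1\wedge w'S^{(k)}w$ and $\hat Z_k(w)=\int Z_k(w)\,dP_{(k)}$. With probability $1-o(T^{-1})$,

$$\sum_{k\ge0}Z_k(w)\le2\sum_{k\ge0}\hat Z_k(w)+R^2\quad\text{for all unit vectors }w.\tag{3.7}$$

Indeed, $Z_k(w)$ is $\mathfrak G_{k+2}$-measurable and $e^z\le1+2z$ on $[0,1]$. So $\exp\sum(Z_k-2\hat Z_k)$ has mean at most 1 when the sum runs over $k$ of one parity. Markov's inequality and a net of mesh $T^{-r-2}$ on the unit sphere give (3.7).

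We shall show that on $A(r,T)$, when (3.7) holds, the union of the closures of the accepted cells is admissible. The procedure that chooses this union if it is admissible, and the empty set otherwise, then has average risk at most $T^{-\delta}/3$.

Suppose on the contrary that $\beta_1,\ldots,\beta_N$ have height at most $r$ and lie in the closures of accepted cells $J_1,\ldots,J_N$. Take $v$ as in (2.2), and let $w$ be the longer of $\operatorname{Re}v$ and $\operatorname{Im}v$, normalized to unit length. Then $w'Sw\le2v^*Sv$ for every real nonnegative definite $S$.

Fix $k\ge0$ and the first $t=2^k$ observations. Let $P_j$ be the law of the next $5t$ observations when

$$y_i-\bar y_t=t^{-1/2}\gamma+\beta_j'(x_i-\bar x_t)+\varepsilon_i.$$

Here $\gamma$ is distributed as $\gamma_k$ truncated to $[-R,R]$, given $\mathfrak G_k$ and $J=J_j$. For fixed $\gamma$, moving the slope within the closure of a cell produces Kullback–Leibler information at most $T^{-2}$, by (3.2). By the convexity of $H^2$ and the triangle inequality,

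$$H(P_j,P_{(k)})\le C\{\Delta_k(J_j)+T^{-1}\}.$$

Apply Theorem 4 with $h=T^{-\delta}$ and $m=4r+1$, and use (2.1) to pass from $P_1$ to $P_{(k)}$. This gives

$$\hat Z_k(w)\le CR^CT^{2\delta}\Big\{\sum_j\Delta_k(J_j)+T^{-1}+2^{-k/2}\Big\}.$$

By (3.5), $\sum_k\Delta_k(J_j)\le T^{1/2+\delta}$. Hence (3.7) implies

$$\sum_{k\ge-1}Z_k(w)\le CR^CT^{1/2+3\delta}.\tag{3.8}$$

It remains to remove the truncation in $Z_k$. Let $b_j\in J_j$ satisfy (3.6). Apply (3.6) to both $b_j$ and $b_1$ in the direction $b_j-b_1$ and subtract. We find that $(b_j-b_1)'S^{(k)}(b_j-b_1)\le CR^2$. The same bound holds for $\beta_j-\beta_1$, since the cells are small. As $v=\sum g_j(\beta_j-\beta_1)$, we get $w'S^{(k)}w\le CR^2$, and therefore $w'S^{(k)}w\le CR^2Z_k(w)$.

Now (3.3) and (3.8) give $w'S_nw\le CR^CT^{1/2+3\delta}$. For large $T$ this is impossible on $A(r,T)$, because $3\delta<1/r$. ∎

*Proof of Theorem 1.* Let $T$ run over the powers of 2. Choose $T_r\uparrow\infty$ so that Lemma 4 applies for $T\ge T_r$ and

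$$\sum_r\sum_{T\ge T_r}T^{-1/(4r)}<\infty.$$

For positive integers $s$ and $n$, let $C_{s,n}$ be the intersection of the ball $\{|b|\le s\}$ with all those $\Gamma(r,T)$ for which $r\ge s$, $T\ge T_r$, $2^T\le n$, and $A(r,T)$ occurs. This compact set is determined by the first $n$ observations and has finitely many possible values. By (3.1) and the Borel–Cantelli lemma, a.s. there is an $s_0$ such that

$$\beta\in C_{s,n}\quad\text{for all }s\ge s_0\text{ and all }n.\tag{3.9}$$

Suppose that (1.3) holds. Since $S_n$ is nondecreasing, for every large $r$ the event $A(r,T)$ occurs for infinitely many powers $T$ of 2. By Lemma 1(i), any $N$ distinct points have height at most $r$ for all large $r$. Hence $\bigcap_nC_{s,n}$ has at most $2^q$ points. By compactness, for each $s$ and all large $n$, the set $C_{s,n}$ can be covered by $2^q$ balls of radius $1/s$.

Let $s(n)$ be the largest $s\le n$ for which such a covering exists, and let $\Lambda_n$ be the set of centres of one such covering. If there is no such $s$, put $\Lambda_n=\{0\}$. On the event (1.3) we have $s(n)\to\infty$, and (3.9) gives $\operatorname{dist}(\beta,\Lambda_n)\le1/s(n)$ for all large $n$. ∎

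## 4. Designs with Indistinguishable Slopes and Proof of Theorem 2

We give the intercept a Riesz product ([16], Chap. V) as its prior, with coefficients proportional to the slope. The design is chosen to cancel the effect of these coefficients on the prediction of the next response.

*Proof of Theorem 2.* Put

$$K_k=(k!)^2,\qquad n_k=k^2K_k^2,\qquad\eta_k=\tfrac12k^{-(1-a)/2}.$$

For $k\ge2$ let *stage $k$* consist of the times $n_{k-1}\le t<n_k$. In this stage $k$ has the exact order $\log t/\log\log t$ as $k\to\infty$. Let $i=i(k)\in\{1,\ldots,q\}$ be congruent to $k$ modulo $q$. Within stage $k$ write $K=K_k$, $\eta=\eta_k$, and

$$\chi_t=e^{-K^2/(2t)},\qquad f_t(b,z)=\frac{b\eta(K/t)\chi_t\sin Kz}{1+b\eta\chi_t\cos Kz}.$$

We shall use the elementary bounds

$$K\chi_t\le t^{1/2},\qquad\sum_t(K/t)^2\chi_t\le C.\tag{4.1}$$

Set $x_1=0$, and define the design through $D_t=x_{t+1}-\bar x_t$. Note that

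$$\bar x_{t+1}=\bar x_t+\frac{D_t}{t+1},\qquad S_{t+1}=S_t+\frac t{t+1}D_tD_t'.$$

In the first part of stage $k$, where $t<2n_{k-1}$, let $D_t$ be a constant vector of length $O(1/K)$ that brings $\bar x_{2n_{k-1}}$ into the lattice $(2\pi/K)\mathbb Z^q$. In the second part, let the $i$-th coordinate of $D_t$ be $f_t(1,\bar y_t-\bar x_{t,i})$ and let the other coordinates be 0.

Then $|D_t|\le Ct^{-1/2}$ throughout. The sum of $|D_t|^2$ is $O(k^{-2})$ over the first part and $O(\eta^2)$ over the second. In the second part, (4.1) also gives

$$K|\bar x_t-\bar x_{2n_{k-1}}|\le C\eta.\tag{4.2}$$

We first determine the order of $S_n$ under any $(\alpha,\beta)$; constants may now depend on $\beta$. Put $\varphi_t=K(\bar y_t-\bar x_{t,i})$. For $K^2\le t\le2K^2$ and $t'=t+\lfloor hK^2\rfloor$, with $0<h<1$,

$$\varphi_{t'}-\varphi_t=K(\bar\varepsilon_{t'}-\bar\varepsilon_t)+O(h).$$

Given the past at time $t$, the first term on the right is normal, with variance at least $h/10$ for large $k$. A normal variable $Y$ of variance $s^2$ has $E\sin^2Y\ge\frac12(1-e^{-2s^2})$. So for a small fixed $h$, the conditional mean of $\sin^2(\varphi_{t'}-\varphi_t)$ is bounded away from 0. The same is then true of $\sin^2\varphi_t+\sin^2\varphi_{t'}$.

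It follows that the sum of $|D_t|^2$ over the second part of stage $k$ has conditional mean at least $c\eta_k^2$, given the earlier stages. This sum is at most $C\eta_k^2$. Apply the strong law for bounded nonnegative adapted variables [5] to each residue class of $k$. At the end of stage $k$, the matrix $S_n$ is a bounded matrix plus a diagonal matrix whose entries a.s. have the exact order $\sum_{j\le k}\eta_j^2$, that is, $k^a$. This proves the assertion about the eigenvalues.

Now fix $\beta\in\mathbb Z^q$, and assume that either $\beta\in\{0,1\}^q$ or $a<\frac12$. Let $b_k$ be the $i(k)$-th coordinate of $\beta$, replaced by 0 for the finitely many $k$ at which $|b_k|\eta_k$ would exceed $\frac12$. Let $\pi_\beta$ be the $2\pi$-periodic measure on $\mathbb R$ obtained as the weak limit, on each period, of the densities

$$\Pi_k(z)=\prod_{j=2}^k(1+b_j\eta_j\cos K_jz).$$

Put $P^\beta=\int P_{\alpha,\beta}\,\pi_\beta(d\alpha)$. This is a $\sigma$-finite measure under which $y_1$ has a positive finite density, so it defines a probability law conditionally on $y_1$. Note that $\pi_0$ is Lebesgue measure. We shall prove that

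$$P^0\text{ is absolutely continuous with respect to }P^\beta.\tag{4.3}$$

Let $p_t$ be the density of the convolution of $\pi_\beta$ with $N(0,1/t)$, and let $\psi_t=\log p_t$. We claim that for large $k$ and real $t\in[n_{k-1},n_k]$, uniformly in $z$,

$$\frac{\psi_t'(z)}t=-f_t(b_k,z)+O\Big(\frac{K_{k-1}}t\Big),\quad\psi_t'=O(t^{1/2}),\quad\psi_t''=O(t),\quad\frac{\partial\psi_t}{\partial t}=O(t^{-1}).\tag{4.4}$$

For $j>k$, the difference $\Pi_j-\Pi_{j-1}$ has at most $3^j$ Fourier terms, with coefficients of modulus at most 1 and frequencies of modulus at least $K_j/2$. Also $K_j^2/t\ge j^2$. Hence these terms together contribute $O(\sum_{j>k}3^je^{-j^2/16})$ to $t^{-l/2}p_t^{(l)}$, for $l=0,1,2$. The remaining contribution is

$$E\big[h_l(Z)\,\Pi_{k-1}(z+t^{-1/2}Z)\{1+b_k\eta\cos K(z+t^{-1/2}Z)\}\big],$$

where $Z$ is standard normal and $h_0,h_1,h_2$ are $1$, $Z$, $Z^2-1$.

The function $\log\Pi_{k-1}$ has Lipschitz constant at most $2K_{k-1}$. Put $\kappa=K_{k-1}t^{-1/2}$, so that $k^{-3}\le\kappa\le1/(k-1)$. Replacing $\Pi_{k-1}(z+t^{-1/2}Z)$ by $\Pi_{k-1}(z)$ causes an error $O(\kappa)\Pi_{k-1}(z)$. This error absorbs the terms with $j>k$, since $\Pi_{k-1}\ge2^{-k}$. Thus

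$$\frac{p_t}{\Pi_{k-1}}=1+b_k\eta\chi_t\cos Kz+O(\kappa),\qquad\frac{p_t'}{\Pi_{k-1}}=-b_k\eta K\chi_t\sin Kz+O(\kappa t^{1/2}),\qquad\frac{p_t''}{\Pi_{k-1}}=O(t).$$

These relations and the heat equation $\partial p_t/\partial t=-p_t''/(2t^2)$ give (4.4).

Put $z_t=\bar y_t-\beta'\bar x_t$. The $P^\beta$-density of $y_1,\ldots,y_t$ is a constant depending only on $t$, multiplied by

$$p_t(z_t)\exp\Big\{-\tfrac12\sum_{l\le t}(y_l-\beta'x_l-z_t)^2\Big\}.$$

Let $Y=y_{t+1}-\bar y_t$, so that $z_{t+1}=z_t+(Y-\beta'D_t)/(t+1)$. By (4.4), the logarithm of the ratio of the conditional densities of $y_{t+1}$ under $P^\beta$ and $P^0$ is

$$\frac t{t+1}\Big\{Y\beta'D_t-\tfrac12(\beta'D_t)^2\Big\}+\psi_{t+1}(z_{t+1})-\psi_t(z_t)=\frac t{t+1}Y\zeta_t+O\Big(\frac{1+Y^2}t\Big),$$

where $\zeta_t=\beta'D_t+\psi_t'(z_t)/t=O(t^{-1/2})$. Under $P^0$, the variable $Y$ is conditionally $N(0,1+1/t)$. The squared Hellinger distance between the two conditional laws is therefore $O(\zeta_t^2+t^{-2})$.

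We sum $\zeta_t^2$ over stage $k$. The error term in (4.4) contributes $O(K_{k-1}^2/n_{k-1})=O(k^{-2})$. So does the first part of the stage, where $\chi_t\le e^{-k^2/4}$.

In the second part, all coordinates of $\bar x_t$ other than the $i$-th lie in $(2\pi/K)\mathbb Z$. Since $\beta$ is an integer vector, the main term of $\zeta_t$ is

$$b_kf_t(1,\bar y_t-\bar x_{t,i})-f_t(b_k,\bar y_t-b_k\bar x_{t,i}).$$

This vanishes if $b_k$ is 0 or 1. Otherwise, by (4.2), the two phases differ by $O(\eta)$ modulo $2\pi$, and the two denominators differ by $O(\eta)$. The main term is then $O(\eta^2K\chi_t/t)$, and its squares sum to $O(\eta^4)$ by (4.1). As $\sum\eta_k^4<\infty$ when $a<\frac12$, we have $\sum\zeta_t^2<\infty$ in both of our cases.

By the theorem of Kabanov, Liptser and Shiryaev ([14], Chap. VII, §6), one of two locally equivalent laws is absolutely continuous with respect to the other if, a.s. under the former, the squared Hellinger distances between their one-step conditional laws have a finite sum. This proves (4.3).

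Replace each $\pi_\beta$ by an equivalent probability measure; this preserves (4.3). If an estimate is consistent in probability at every parameter, then $\operatorname{dist}(\beta,\Lambda_n)\to0$ in $P^\beta$-probability, and hence in $P^0$-probability. This holds for all $\beta\in\{0,1\}^q$, and for all $\beta\in\mathbb Z^q$ if $a<\frac12$. Sets of $L$ points cannot approach $L+1$ distinct points simultaneously, so (i) and (ii) follow. ∎

*Example.* Let $b_1^2+b_2^2=1$, so that

$$\Pi=\frac12\begin{pmatrix}1+b_1&b_2\\b_2&1-b_1\end{pmatrix}$$

is an orthogonal projection of rank one. Run the planar Robbins–Monro scheme

$$\xi_1=0,\qquad z_t=A+\Pi\xi_t+\epsilon_t,\qquad\xi_{t+1}=\xi_t-z_t/t.$$

Here the $\epsilon_t$ are independent $N(0,I)$, and $A$ is an independent standard normal vector in the range of $\Pi$.

Induction gives $A+\Pi\xi_{t+1}=-\Pi\bar\epsilon_t$. Hence the vectors $z_{t+1}=\epsilon_{t+1}-\Pi\bar\epsilon_t$, $t\ge1$, are independent $N(0,I+\Pi/t)$. Given all of them, $z_1$ has a positive density. By Kakutani's theorem, the law of $(z_t)$ is equivalent to that of independent $N(0,I)$ vectors, for every $(b_1,b_2)$ on the circle. In particular $\xi_t$ converges a.s. Since $\xi_{t+1}-\bar\xi_t=-\bar z_t$, relation (5.3) below shows that

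$$\sum_1^n(\xi_t-\bar\xi_n)(\xi_t-\bar\xi_n)'/\log n\to I\quad\text{a.s.}$$

Now put

$$y_{2t-1}=z_{t1}-\tfrac12\xi_{t1},\quad x_{2t-1}=(\tfrac12\xi_{t1},\tfrac12\xi_{t2},0)',\qquad y_{2t}=z_{t2}-\tfrac12\xi_{t2},\quad x_{2t}=(-\tfrac12\xi_{t2},\tfrac12\xi_{t1},1)'.$$

This is the model (1.1) with $q=3$, $\alpha=A_1$ and $\beta=(b_1,b_2,A_2-A_1)'$, under a single nonrandomized rule. Splitting $S_n$ into its parts within and between the odd and even observations shows that $\lambda_{\min}(S_n)$ has order $\log n$ and $\lambda_{\max}(S_n)$ has order $n$. The first two coordinates of a consistent finite-valued estimate would have to approach every point of the circle. So the second condition in (1.3) cannot be omitted.

If we keep only the odd observations and the first two regressors, we obtain a model with $q=2$ in which both eigenvalues have order $\log n$. For each fixed $(A,b_1,b_2)$ its law is generated by some design rule. Thus no single finite-valued estimate satisfies the conclusion of Theorem 1 for all rules when $q=2$.

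## 5. A Quadratic Equation for the Slope and Proof of Theorem 3

The polynomial (1.4) is built from the martingale obtained by multiplying each error by the error of a predictor of the mean response. One-sided bounds on such martingales underlie the confidence sets of [2] and [7]. Here we use the martingale as an estimating equation.

*Proof of Theorem 3* (i). Put $s_t=\log t$ and $w_t=S_t/s_t$. Since $S_t-S_{t-1}=(1-t^{-1})d_t^2$, the leading coefficient of $Q_n$ is $A_n=\sum_2^nw_t(S_t-S_{t-1})$. Summation by parts gives

$$2A_n\ge\sum_2^n\frac{S_t^2-S_{t-1}^2}{s_t}=\frac{S_n^2}{s_n}+\sum_2^{n-1}S_t^2\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big).\tag{5.1}$$

Hence $A_n\to\infty$ on the event (1.5), to which we now restrict attention. As $\operatorname{dist}(\beta,\Lambda_n)^2\le|Q_n(\beta)|/A_n$, it suffices to show that $Q_n(\beta)=o(A_n)$ a.s.

Let $\delta_t=\varepsilon_t-e_t$ and $B_t=t\bar\delta_t\bar\varepsilon_t$. For $t\ge2$ the variable $\delta_t=\bar\varepsilon_{t-1}-\beta d_t$ is $\mathfrak B_{t-1}$-measurable, and

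$$\frac{t-1}t(e_t-\beta d_t)(\bar e_{t-1}-\beta d_t)=\frac{t-1}t(\varepsilon_t-\bar\varepsilon_{t-1})(\delta_t-\bar\delta_{t-1})=\delta_t\varepsilon_t-(B_t-B_{t-1}).$$

Therefore

$$Q_n(\beta)=\sum_2^nw_t\delta_t\varepsilon_t-\sum_2^nw_t(B_t-B_{t-1}).\tag{5.2}$$

By the local martingale convergence theorem and Kronecker's lemma, the first sum is $o(A_n)$ provided that $\sum(w_t\delta_t/A_t)^2<\infty$. Here terms with $S_t=0$ are omitted. By (5.1), $w_t/A_t\le2/S_t$, so $\sum(w_td_t/A_t)^2<\infty$. To treat $\bar\varepsilon_{t-1}$ we use Corollary 1 of [9], which states that

$$\sum_1^n\bar\varepsilon_t^{\,2}\sim\sigma^2\log n\quad\text{a.s.}\tag{5.3}$$

Put $I_k=\{t:2^{k-1}<s_t\le2^k\}$, $v_k=2^{-k}\max_{I_k}S_t^2$, and $U_k=v_k+v_{k-2}+v_{k-4}+\cdots$. For $t\in I_k$, relation (5.1) gives $A_t\ge cU_{k-2}$ and $S_t^2/s_t\le2(v_k\wedge A_t)$. By (5.3), for large $k$,

$$\sum_{t\in I_k}\Big(\frac{w_t\bar\varepsilon_{t-1}}{A_t}\Big)^2\le C\Big(\frac{v_k}{U_{k-2}^2}\wedge\frac1{U_{k-2}}\Big)\le2C\Big(\frac1{U_{k-2}}-\frac1{U_k}\Big).$$

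These bounds are summable, which settles the first sum in (5.2).

For the second sum let $\ell_t=\max(1,\log\log t)$. The law of the iterated logarithm and the Schwarz inequality give $|B_t|=O(\ell_t+(\ell_tS_t)^{1/2})$ a.s. Thus for every $\eta>0$ there is a finite random $C_\eta$ with $|B_t|\le\eta S_t+C_\eta\ell_t$. Moreover

$$|w_t-w_{t-1}|\le\frac{S_t-S_{t-1}}{s_t}+S_{t-1}\Big(\frac1{s_{t-1}}-\frac1{s_t}\Big).$$

By (5.1) it follows that $w_nS_n+\sum_3^nS_{t-1}|w_t-w_{t-1}|\le5A_n$.

Also $S_t\le(2A_ns_t)^{1/2}$ for $t\le n$, so the variation of $w_t$ over $I_k\cap[1,n]$ is $O(A_n^{1/2}2^{-k/2})$. As $\ell_t=O(k)$ on $I_k$, we get

$$w_n\ell_n+\sum_3^n\ell_t|w_t-w_{t-1}|=O(A_n^{1/2}).$$

Summation by parts now bounds the second sum in (5.2) by $5\eta A_n+O(A_n^{1/2})$. Since $\eta$ is arbitrary, (i) follows. ∎

*Proof of Theorem 3* (ii). Let $N_k=2^{2^k}$. By monotonicity, the hypothesis implies that $\sum2^{-k}a_{N_k}^2<\infty$. For a large constant $C_0$ put $\eta_1=\eta_2=0$ and

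$$\eta_t^2=C_02^{-k}(a_{N_{k+2}}+k^2)\qquad(N_{k-1}<t\le N_k,\ k\ge1).$$

Then $\eta_t$ is bounded and $\sum\eta_t^4/t<\infty$. A sequence $z_t=(z_{t1},z_{t2})'$ determines the observations through

$$\bar y_0=x_1=0,\qquad y_t=\bar y_{t-1}+z_{t1},\qquad x_{t+1}=x_t-\eta_tz_{t2}/t.\tag{5.4}$$

Let $P^*$ be the law under which the $z_t$ are independent $N(0,I)$.

We have $d_{t+1}=-t^{-1}\sum_{i\le t}\eta_iz_{i2}$, so under $P^*$ the mean of $S_n$ is at least $\frac14\sum_{i\le n/2}\eta_i^2/i$. By Hardy's inequality, $S_n$ is a nonnegative quadratic form of bounded operator norm in the $z_{i2}$. Its variance is therefore at most a constant times its mean. For $n=N_{k+1}$ the mean exceeds $2(a_{N_{k+2}}+k^2)$ if $C_0$ is large. Chebyshev's inequality, the Borel–Cantelli lemma and monotonicity show that $P^*$-a.s. $S_n\ge a_n$ for all large $n$.

Given $(\alpha,\beta)$, put $\gamma_t=\alpha+\beta x_t-\bar y_{t-1}$ and $h_t=(1,\beta\eta_t)'$. Generate

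$$z_t=h_t\gamma_t+(\varepsilon_t,\tilde\varepsilon_t)',$$

where all the $\varepsilon_t,\tilde\varepsilon_t$ are independent standard normal. Together with (5.4), this defines a sequential design satisfying (1.1). Like Dvoretzky's design, it depends on the true parameters. Note that $\gamma_{t+1}=\gamma_t-h_t'z_t/t$.

Let $P^\beta$ be the Gaussian law of $(z_t)$ when $\alpha$ is standard normal. The conditional variance of $\gamma_{t+1}$ given $z_1,\ldots,z_t$ is $1/J_t$, where $J_t=1+\sum_1^t|h_i|^2$. Its conditional mean satisfies

$$\hat\gamma_{t+1}=\Big(1-\frac{|h_t|^2}t\Big)\hat\gamma_t+\Big(\frac1{J_t}-\frac1t\Big)h_t'(z_t-h_t\hat\gamma_t).$$

Here $z_t-h_t\hat\gamma_t$ is independent of the past and has covariance $I+h_th_t'/J_{t-1}$.

Put $r_t=(J_t-t)/t=t^{-1}(1+\beta^2\sum_1^t\eta_i^2)$. By Jensen's inequality, $\sum r_t^2/t\le C+C\sum\eta_t^4/t<\infty$. For large $t$ the recursion gives

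$$t^2E\hat\gamma_{t+1}^2\le(t-1)^2E\hat\gamma_t^2+Cr_t^2,$$

and hence $\sum E\hat\gamma_t^2<\infty$. The Kullback–Leibler information of $P^\beta$ with respect to $P^*$ is $\sum\{\frac12|h_t|^2E\hat\gamma_t^2+O(t^{-2})\}$, which is finite. Two Gaussian laws are either equivalent or singular, so $P^\beta$ and $P^*$ are equivalent.

It follows that for each $\beta$ and almost every $\alpha$, the design a.s. satisfies $S_n\ge a_n$ for all large $n$. An estimate that is consistent for all such designs would have $\operatorname{dist}(\beta,\Lambda_n)\to0$ in $P^\beta$-probability, and hence in $P^*$-probability, for every real $\beta$. No finite-valued estimate can do this. ∎
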